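\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{The Delay--Memory Tradeoff of Power Control with Dynamic User Population on Curved Rate Regions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much a power controller must remember in order to achieve small delay. Users arrive at $n$ locations as Poisson processes of unknown rates and download exponentially distributed files. The load is $1-\eps$. The controller sees the current numbers of users and has $m$ internal states. On a uniformly curved part of the boundary of the rate region that is not too small, we prove that the best worst-case mean number of users is of order
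\[
\frac1\eps+\frac{n}{\sqrt\eps}+\frac{n}{m^{1/n}\,\eps},
\]
with constants independent of $n$, $m$ and $\eps\le1/2$. The lower bound covers all policies, and the matching controller is tuned to $\eps$. We also prove that any policy with finitely many states fails to be heavy-traffic delay optimal at almost every point of positive curvature. The assumptions are verified for a massive MIMO cell, and for multicell networks with weak interference, pilot contamination and peak power limits.
\end{abstract}

\section{Introduction}

A massive MIMO base station (BS) serves many users at once \cite{marzetta} and divides its capacity among them by adjusting their powers. Assaad, Hajri, Bonald and Ephremides \cite{ahbe} studied this power control when users arrive at random, download a file and leave. Their policy maximizes the sum of the logarithms of the SINRs, weighted by the current numbers of users. It ignores the arrival rates, stores nothing about the past, and is stable inside the rate region. They also treat quantized and outdated user counts. Stability thus needs very little information. We ask how much is needed for small delay.

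For polyhedral regions with a single bottleneck, the queue lengths are known to be enough in the following sense: MaxWeight and utility maximizing allocations minimize the workload in heavy traffic without knowing the arrival rates \cite{stolyar,es,yeyao}. Continuous power control produces curved regions. We show that on such regions no rule based on the queue lengths alone is optimal, and we determine what each additional bit of memory is worth.

Our results concern Poisson arrivals, exponential file sizes that the controller does not observe, and boundary points where the rate region is curved in every direction (Definition~\ref{def:reg}). Let there be $n$ locations, load $1-\eps\ge1/2$ and $m$ controller states. Over a uniformly curved family of traffic profiles that is not too small, the minimax mean number of users is of order
\begin{equation}\label{law}
\frac1\eps+\frac{n}{\sqrt\eps}+\frac{n}{m^{1/n}\,\eps}
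\end{equation}
(Theorem~\ref{th:main}). For $m=1$ this is $n/\eps$. Hence the policy of \cite{ahbe} is order optimal among all memoryless policies. All of these, including MaxWeight, $\alpha$-fairness and balanced fairness, lose at least a factor of order $\min(n,\eps^{-1/2})$ against a controller with memory. Each further bit per location halves the last term of (\ref{law}). Moreover, for every fixed network and every finite $m$, heavy-traffic optimality can hold only on a null set of curved profiles (Theorem~\ref{th:ht}).

The reason is a packing argument. Curvature makes any fluctuation of the service rates waste capacity, so each rate must stay within about $\sqrt\eps$ of its arrival rate. The state of the system must therefore distinguish about $\eps^{-(n-1)/2}$ traffic profiles. On the other hand, such weak feedback cannot confine the queues, and each profile spreads over about $\eps^{-(n+1)/2}$ queue vectors. In total about $\eps^{-n}$ states are needed. Those that the controller does not supply must be supplied by waiting users.

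The closest earlier converse is due to Neely \cite{neelyconv}, who reduces scheduling on a curved rate set to parameter estimation and bounds the convergence time. Finite-time minimax bounds on queue lengths appear in \cite{ltx}. Neither work restricts memory. Memory limits are studied for load balancing in \cite{gtz} and for stability under noisy observations in \cite{xz}. Joint scaling in size and load is studied for polyhedral regions in \cite{swz}. Learning is known to reduce the backlog of particular algorithms \cite{hn,hlh}. The middle term of (\ref{law}) is a relative of the square-root law of Berry and Gallager \cite{bg,neelyed,qv}. We know of no earlier lower bound that separates all finite-state policies from the heavy-traffic optimum, nor of an earlier tradeoff of the form (\ref{law}). Our converse uses an inequality of Donsker--Varadhan type \cite{dv} and a discrete analogue of Stam's inequality \cite{stam}, and its form is in the spirit of Rissanen's bound \cite{rissanen}. The upper bound uses the drift method \cite{es}, Harris' correlation inequality \cite{harris} and rare memory updates as in \cite{hc}.

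Section II gives the model. Section III contains the lower bounds, and Section IV the matching controller. Section V verifies the assumptions for massive MIMO, and Section VI concludes.

\section{System Model}

We write $|x|$ for the $\ell_1$ norm, $\|x\|$ for the Euclidean norm, $e_k$ for the unit vectors and $H$ for entropy. Logarithms are natural.

\subsection{Physical layer model and pilot contamination}

There are $L$ cells and $n\ge2$ user locations in total. Location $k$ is served by BS $l_k$ with power $p_k$. As in \cite{ahbe}, its SINR is
\begin{equation}\label{sinr}
\gamma_k(p)=\frac{G_kp_k}{1+\sum_j g_{k,l_j}p_j+\sum_{j\in\mathcal I_k\setminus k}G_{k,j}p_j}.
\end{equation}
Here $g_{k,l}$ is a path gain and $\mathcal I_k$ is the set of locations that share the pilot of $k$. The coherent gains $G_k$ and $G_{k,j}$ grow linearly with the number $M$ of antennas. A power vector is feasible if $\sum_{k:l_k=l}p_k\le P_l$ for all $l$. Peak limits on the individual powers may be added. The rate region is
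\[
\cR=\{\mu\ge0:\ \mu_k\le\log(1+\gamma_k(p))\text{ for all $k$, for some feasible }p\}.
\]
It is compact, and closed under decreasing coordinates. Time sharing gives its convex hull $\Lambda$. The lower bounds of Section III do not use the form of (\ref{sinr}).

\subsection{Flow/user arrival model and controller memory}

Users arrive at location $k$ as a Poisson process of rate $\lambda_k$, with exponential files of mean one. The number $X_k(t)$ of users there increases at rate $\lambda_k$ and decreases at rate $\mu_k(t)$. A policy chooses $\mu(t)\in\Lambda$ predictably, without seeing file sizes, and with $\mu_k=0$ at empty locations. We write
\[
\lambda=(1-\eps)\theta,\qquad 0<\eps\le1/2,
\]
where the \emph{profile} $\theta$ lies on the boundary of $\Lambda$. The network starts empty, and the cost is
\[
N(\theta,\eps)=\limsup_{t\to\infty}\frac1t\int_0^t\E|X(u)|\,du .
\]
By Little's law, $N/|\lambda|$ is the mean delay.

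\begin{definition}
A policy has $m$ states if there are lists $\mathcal M(x)\subset\Lambda$ of at most $m$ vectors each, not depending on $\theta$, such that $\mu(t)\in\mathcal M(X(t-))$ at all times. It is memoryless if $m=1$.
\end{definition}

The lists may depend on the network and on $\eps$. The choice within a list is unrestricted, and may even be made by a genie that knows $\theta$. The lower bounds therefore hold for every way of updating $\log_2m$ bits of memory. The controller of Section IV uses no genie.

For a function $f$ of the user counts, let
\[
\cA f=\sum_k\lambda_k[f(x+e_k)-f(x)]+\sum_k\mu_k[f(x-e_k)-f(x)].
\]
If $f\ge0$ has polynomial growth, Dynkin's formula gives $\liminf_t\frac1t\int_0^t\E\cA f\ge0$. Taylor's formula gives
\begin{equation}\label{square}
\cA\tfrac12(f^+)^2\le f^+\cA f+\tfrac12\sum_k(\lambda_k+\mu_k)\sup_x|f(x+e_k)-f(x)|^2 .
\end{equation}

\subsection{Curvature of the rate region}

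\begin{definition}\label{def:reg}
Let $B\ge1$. A profile $\theta\in\cR$ is $B$-regular if there is a vector $\omega$ with $\omega\cdot\theta=n$ such that all $\theta_k$ and $\omega_k$ lie in $[1/B,B]$ and the following hold.
\begin{itemize}
\item[(R1)] If $\theta+\delta\in\cR$, then $\omega\cdot\delta\le-\|\delta\|^2/B$.
\item[(R2)] If $\|\delta\|_\infty\le1/B$ and $\omega\cdot\delta\le-B\|\delta\|^2$, then $\theta+\delta\in\cR$.
\end{itemize}
It is regular if it is $B$-regular for some $B$. The volume $V(\Theta)$ of a set of profiles is the outer Lebesgue measure of the cone $\{t\theta:\theta\in\Theta,\ 0\le t\le1\}$.
\end{definition}

Thus the boundary lies between two paraboloids with normal $\omega$. Condition (R1) extends to $\Lambda$ by convexity. A profile with positive entries is regular whenever the boundary of $\Lambda$ is $C^2$ with positive Gaussian curvature near it. Indeed, the nearby boundary points are then extreme, so they belong to $\cR$, and the normal has positive entries because the boundary contains no segment there.

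Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $B$ and may change from line to line.

\section{Power Allocation Framework}

The goal is to minimize $\sup_{\theta\in\Theta}N(\theta,\eps)$ over the policies with $m$ states, where $\Theta$ is a set of $B$-regular profiles.

\subsection{Power control without memory}

The \emph{log-SINR policy} of \cite{ahbe} maximizes $\sum_kX_k\log\gamma_k(p)$ over the feasible powers, and gives no power to empty locations. Its stability proof yields the following bound.

\begin{proposition}\label{pr:log}
Let $\theta\in\cR$ have positive entries. The log-SINR policy has $N(\theta,\eps)\le(n+|\theta|)/\eps$. Started from $x$, the expected integral of $1+|X|$ until the network empties is at most $K(1+|x|)^2$, where $K$ depends only on the network, on $\eps$ and on bounds on the $\theta_k$.
\end{proposition}

\begin{proof}
Let $a_k=1-e^{-\theta_k}$. The function $\log(e^\mu-1)$ is concave, with slope $1/a_k$ at $\theta_k$. As in \cite{ahbe}, optimality of the powers therefore gives $\sum_kx_k(\mu_k-\theta_k)/a_k\ge0$. Let $f=\sum_kx_k(x_k+1)/(2a_k)$. Since $1\le\theta_k/a_k\le1+\theta_k$,
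\[
\cA f=\sum_k\frac{x_k(\lambda_k-\mu_k)+\lambda_k}{a_k}\le-\eps|x|+n+|\theta| .
\]
This proves the first claim. The right side is at most $-\eps(1+|x|)/2$ outside a finite set. From that set the network empties within unit time with probability bounded below. So the expected time spent in the set before emptying is bounded, and Dynkin's formula gives the second claim.
\end{proof}

\subsection{Delay analysis of all policies with finite memory}

If $N<\infty$, the time-averaged laws of $(X,\mu)$ are tight. We call any of their limit points a \emph{steady state}. In a steady state $\E|X|\le N$, and $\mu\in\mathcal M(X)$ if the policy has $m$ states. Also $\E\cA f=0$ for every bounded $f$. By truncation and dominated convergence, this extends to every $f$ with bounded increments.

\begin{lemma}\label{lem:basic}
Let $\theta$ be $B$-regular and let $W=\omega\cdot X$. Every steady state of every policy satisfies:
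\begin{itemize}
\item[(a)] $\E\mu=\lambda$ and $\E\|\mu-\lambda\|^2\le\E\|\mu-\theta\|^2\le Bn\eps$;
\item[(b)] $n\eps\,\E W\ge\sum_k\lambda_k\omega_k^2$;
\item[(c)] $\mathbb P(a-\frac1{2B}\le W<a)\le4\eps$ for every real $a$.
\end{itemize}
\end{lemma}

\begin{proof}
Taking $f=x_k$ gives $\E\mu=\lambda$. Then (a) follows by averaging (R1). Condition (R1) also gives $\cA W=\omega\cdot(\lambda-\mu)\ge-n\eps$.

For (b), take the convex function $f$ with $f'(w)=\min(w,a)$. Then
\[
\cA f(W)\ge-n\eps W+\tfrac12\mathbf 1_{\{W\le a-B\}}\sum_k(\lambda_k+\mu_k)\omega_k^2 .
\]
Take expectations and let $a\to\infty$.

For (c), take $f=(W-a)^+$. If $W\ge a$, convexity gives $\cA f\ge-n\eps$. If $W<a$, then $\cA f=\sum_k\lambda_k(W+\omega_k-a)^+\ge0$. On the event in (c) this sum is at least $\omega\cdot\lambda/2\ge n/4$. Now use $\E\cA f=0$.
\end{proof}

The next lemma shows that no policy can confine the user counts, even if it knows $\theta$.

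\begin{lemma}\label{lem:ent}
Every steady state at a $B$-regular profile satisfies $H(X)\ge\frac{n+1}2\log\frac1\eps-Cn$.
\end{lemma}

\begin{proof}
Let $\pi$ be the law of $X$, extended by zero to $\mathbb Z^n$, and put
\[
D_k=\sum_{x\in\mathbb Z^n}\big(\sqrt{\pi(x+e_k)}-\sqrt{\pi(x)}\big)^2 .
\]
We first show that $\pi$ is smooth. For every real $z$,
\[
\mu_kz-\lambda_k(e^z-1)\le\mu_k\log\frac{\mu_k}{\lambda_k}-\mu_k+\lambda_k\le\frac{(\mu_k-\lambda_k)^2}{\lambda_k}.
\]
Let $\psi=\sqrt\pi+\zeta$ with $\zeta>0$. In the identity $\E\cA\log\psi=0$, use this inequality for departures and $z\le e^z-1$ for arrivals. We get
\[
0\le\sum_k\lambda_k\E\Big[\frac{\psi(X+e_k)+\psi(X-e_k)}{\psi(X)}-2\Big]+\sum_k\frac{\E(\mu_k-\lambda_k)^2}{\lambda_k}.
\]
Since $\pi(x)\psi(x')/\psi(x)\le\sqrt{\pi(x)\pi(x')}+\pi(x)$, dominated convergence shows that the first expectation tends to $-D_k$ as $\zeta\to0$. With $\lambda_k\ge1/(2B)$ and Lemma~\ref{lem:basic}(a), this gives
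\begin{equation}\label{smooth}
\sum_kD_k\le4B^3n\eps .
\end{equation}

Next we change coordinates. Relabel the locations so that $D_n$ is smallest, and let $\bar W=\lfloor W/\omega_n\rfloor$. By Lemma~\ref{lem:basic}(c), each value of $\bar W$ has probability at most $C\eps$. Hence $H(\bar W)\ge\log(1/\eps)-C$. The map
\[
x\mapsto(x_1,\dots,x_{n-1},\lfloor\omega\cdot x/\omega_n\rfloor)
\]
is a bijection of $\mathbb Z^n$. For $k<n$, a unit step in the $k$th new coordinate takes $x$ to $x+e_k-ie_n$, where $i=i(x)$ satisfies $0\le i\le\lceil B^2\rceil$. Let $D_k'$ be defined like $D_k$ in the new coordinates. By Minkowski's inequality,
\[
\sqrt{D_k'}\le\sqrt{D_k}+\lceil B^2\rceil\sqrt{D_n}\le C\sqrt{D_k}.
\]

Finally, let $\nu$ be any law on $\mathbb Z$, and let $D(\nu)=\sum_i(\sqrt{\nu(i+1)}-\sqrt{\nu(i)})^2$. By the Cauchy--Schwarz inequality,
\[
2\max\nu\le\sum_i|\nu(i+1)-\nu(i)|\le2\sqrt{D(\nu)},
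\]
so $H(\nu)\ge-\frac12\log D(\nu)$. Apply this to the conditional law of $X_k$ given all the other new coordinates. The mean of $D(\nu)$ is then $D_k'$. Since conditioning reduces entropy, the chain rule and Jensen's inequality give
\[
H(X)\ge H(\bar W)-\frac12\sum_{k<n}\log D_k'\ge\log\frac1\eps+\frac{n-1}2\log\frac1\eps-Cn .
\]
The last step uses (\ref{smooth}) and the concavity of the logarithm.
\end{proof}

We can now bound the set of profiles that a single policy serves well.

\begin{theorem}\label{th:vol}
Fix $\eps$, a policy with $m$ states, and numbers $b_1,\dots,b_n>0$. Let $\Theta$ be a set of $B$-regular profiles, each of which has a steady state with $\sum_k(1+\E X_k)/b_k\le n$. Then
\begin{equation}\label{vol}
V(\Theta)\le m\prod_{k=1}^n(C\eps\,b_k).
\end{equation}
\end{theorem}

\begin{proof}
Divide $\mathbb R^n$ into grid cubes of side $a=\sqrt\eps$. Choose one profile of $\Theta$ from each of the $J$ cubes that meet $\Theta$. The cone over the profiles in one cube is covered by at most $B/a+1$ cubes of side $4a$. Hence
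\begin{equation}\label{count}
V(\Theta)\le J\,C^n\eps^{(n-1)/2}.
\end{equation}
Let $\vartheta$ be uniform on the chosen profiles. Given $\vartheta$, draw $(X,\mu)$ from its steady state.

The vector $\mu$ nearly determines $\vartheta$. Indeed, let $\xi=\lfloor\vartheta/a\rfloor-\lfloor\mu/a\rfloor\in\mathbb Z^n$. The pair $(\mu,\xi)$ determines $\vartheta$, and $\E|\xi|\le(1+\sqrt B)n$ by Lemma~\ref{lem:basic}(a). A nonnegative integer variable of mean $u$ has entropy at most $1+\log(1+u)$. Applying this to each $|\xi_k|$ and counting the signs gives $H(\vartheta\mid\mu)\le H(\xi)\le Cn$. Given $X$, the vector $\mu$ takes at most $m$ values. Therefore
\[
H(\vartheta\mid X)\le\log m+Cn .
\]
The same entropy bound, the hypothesis and Jensen's inequality give
\[
H(X)\le n+\sum_k\log(1+\E X_k)\le n+\sum_k\log b_k .
\]
Lemma~\ref{lem:ent} bounds $H(X\mid\vartheta)$ from below. Thus
\[
\log J=H(X)+H(\vartheta\mid X)-H(X\mid\vartheta)\le\sum_k\log b_k+\log m+\frac{n+1}2\log\eps+Cn .
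\]
Substituting in (\ref{count}) proves (\ref{vol}).
\end{proof}

\begin{theorem}\label{th:low}
Fix $\eps$, a policy with $m$ states, and $v>0$. At all $B$-regular profiles outside a set of volume at most $v^n$,
\[
N(\theta,\eps)\ge c\Big(\frac1\eps+\frac n{\sqrt\eps}+\frac{v\,n}{m^{1/n}\eps}\Big).
\]
The bound given by the first two terms holds for every policy at every $B$-regular profile.
\end{theorem}

\begin{proof}
Assume $N<\infty$ and take a steady state. Lemma~\ref{lem:basic}(b) gives $N\ge c/\eps$. At most $|X|$ coordinates of $\mu$ are nonzero, so Lemma~\ref{lem:basic}(a) gives
\[
\frac n{2B}\le\E|\mu|\le\big(\E\|\mu\|^2\,\E|X|\big)^{1/2}\le C\sqrt{nN}.
\]
Hence $1+N/n\le CN/n$. Since $H(X)\le n+n\log(1+N/n)$, Lemma~\ref{lem:ent} now gives $N\ge cn/\sqrt\eps$. Finally, apply Theorem~\ref{th:vol} with all $b_k=CN_0/n$. The profiles with $N\le N_0$ have volume at most $m(C\eps N_0/n)^n$. This is at most $v^n$ for $N_0=c\,v\,n/(m^{1/n}\eps)$.
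\end{proof}

\subsection{Finite memory excludes heavy-traffic optimality}

For a regular profile, let $\omega^*=\max_k\omega_k$ and
\[
\sigma(\theta)=\frac{\sum_k\theta_k\omega_k^2}{n\,\omega^*}\le1 .
\]
Lemma~\ref{lem:basic}(b) gives the usual resource pooling bound $\eps N\ge(1-\eps)\sigma(\theta)$. It is the right benchmark: the Appendix checks that a controller which knows $\theta$ attains $\eps N\to\sigma(\theta)$.

\begin{theorem}\label{th:ht}
Fix a network and an integer $m$. For each $\eps$, let a policy with $m$ states be given. The regular profiles at which $\eps N(\theta,\eps)\to\sigma(\theta)$ as $\eps\to0$ form a set of volume zero.
\end{theorem}

\begin{proof}
At such a profile, Lemma~\ref{lem:basic}(b) shows that the steady states satisfy
\[
\sum_k(\omega^*-\omega_k)\E X_k\le\omega^*N-\E W=o(1/\eps).
\]
If all $\omega_k$ are equal, then by (R1) $\theta$ is the unique maximizer of $|\mu|$ on $\cR$. We discard this single profile. Otherwise $\eps\E X_k\to0$ for some $k$.

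Fix $k$, an integer $B$ and $\zeta>0$. For $i\ge2$, let $\Theta_i$ be the set of $B$-regular profiles that have, for every $\eps\le1/i$, a steady state with $\eps(1+\E X_k)\le\zeta$ and $\eps(1+\E X_j)\le2$ for all $j\ne k$. Theorem~\ref{th:vol} gives $V(\Theta_i)\le mC^n\zeta$. These sets increase with $i$, and outer Lebesgue measure is continuous from below, so their union satisfies the same bound. The union contains every $B$-regular profile of the theorem with this index $k$. Let $\zeta\to0$, and take the countable union over $B$ and $k$.
\end{proof}

\begin{rem}
Curvature cannot be dropped. On the flat region $\{\mu\ge0:\omega\cdot\mu\le n\}$, strict priority in increasing order of $\omega_k$ is the classical $c\mu$ rule. It is memoryless and optimal for every profile.
\end{rem}

\section{Implementation with Low Memory}

\subsection{Power control algorithm with low memory}

The controller stores a coarse estimate $\hat\lambda$ of the arrival rates. We call the estimate \emph{valid} with precision $\Delta$ if $(1-\Delta)\lambda_k\le\hat\lambda_k\le\lambda_k$ for all $k$. Set
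\[
q=\lceil16B^5\rceil,\qquad\kappa=3q^3B^2,\qquad x_0=\lceil A/\eps\rceil,\qquad T=qx_0,
\]
where $A=A(B)\ge4q\kappa$ is chosen below. For integers $i\ge0$, define
\[
y(i)=\frac{\kappa}{\kappa+i},\qquad h(i)=1-y(i)+\frac{\min(i,x_0)}T .
\]
The function $h$ is increasing, with $h(0)=0$ and $h\le1+1/q$. The term $y$ keeps a location from emptying, and the linear term corrects the error of the estimate.

\begin{algorithm}[htb]
\caption{Power control with a stored estimate $\hat\lambda$}\label{alg:one}
\begin{enumerate}
\item Location $k$ requests the rate $r_k=\hat\lambda_kh(X_k)$.
\item Find the least $\beta\ge1$ such that $r/\beta\in\cR$.
\item Serve at the rates $\mu=r/\beta$.
\end{enumerate}
\end{algorithm}

Step 2 is a bisection over linear feasibility problems in $p$. The estimate is obtained as follows, with a large integer $Q$. The queues themselves serve as counters.

\begin{algorithm}[htb]
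\caption{Finite-state controller (one cycle, starting from the empty network)}\label{alg:two}
\begin{enumerate}
\item Serve nobody until $|X|=Q$. Pick a $B$-regular profile $\theta'$ with $\|\theta'/|\theta'|-X/Q\|_\infty\le Q^{-1/4}$, or a default one if there is none. Round each entry of $(1-\Delta/2)(1-\eps)\theta'$ down to an integer power of $1-\Delta/4$. Store the result as $\hat\lambda$.
\item Use the log-SINR policy until the network is empty.
\item Use Algorithm~\ref{alg:one} for an independent exponential time of mean $Q^3$.
\item Use the log-SINR policy until the network is empty.
\end{enumerate}
\end{algorithm}

The controller stores only $\hat\lambda$ and the number of the current step. It therefore has at most $(C_0/\Delta)^n$ states for some $C_0=C_0(B)$, whatever the value of $Q$.

\subsection{Delay analysis of the algorithm}

In this subsection, $K$ denotes constants that may depend on the network, $B$, $\eps$ and $\Delta$, but not on $\theta$, $\hat\lambda$ or $Q$.

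\begin{proposition}\label{pr:run}
There are constants $A$ and $\Delta_0>0$, depending only on $B$, with the following property. Let $\theta$ be $B$-regular, let $\eps,\Delta\le\Delta_0$, and let $\hat\lambda$ be valid. Under Algorithm~\ref{alg:one}, started empty, for all $t$,
\[
\E|X(t)|\le C\Big(\frac1\eps+\frac n{\sqrt\eps}+\frac{n\Delta}\eps\Big),\qquad\E|X(t)|^2\le K .
\]
\end{proposition}

\begin{proof}
We take $\Delta_0\le1/(8q)$. Until $A$ and $\Delta_0$ are fixed, the constants $c$ and $C$ do not depend on them. Write $y_k=y(x_k)$ and
\[
Y=\sum_ky_k,\qquad U=(\omega\cdot(\lambda-r))^+,\qquad Z=\sum_k(x_k-x_0)^+ .
\]
Both $Y$ and $U$ decrease in $x$. We use two elementary facts:
\begin{gather}
h(i+1)-h(i)\le1/T+y(i)^2/\kappa,\label{inc}\\
h(i)\le1-y(i)/2\quad\text{or}\quad y(i)^2\le2\kappa/T.\label{alt}
\end{gather}
The first alternative in (\ref{alt}) holds if $y(i)\ge2i/T$. Otherwise the second holds, because $iy(i)\le\kappa$.

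\emph{Step 1: comparison with independent queues.}
Let $\underline X_k$ be independent stationary birth--death chains with birth rate $\lambda_k$ and death rate $r_k(i)=\hat\lambda_kh(i)$. They exist and have geometric tails, since $(1-\Delta)(1+1/q)>1$. Detailed balance gives $\E r_k=\lambda_k$ and $\E r_k^2=\lambda_k\E r_k(\underline X_k+1)$. By (\ref{inc}) and (\ref{alt}), the number $v_k=\E(r_k/\lambda_k-1)^2$ therefore satisfies
\[
v_k\le1/T+\E y_k^2/\kappa,\qquad\E y_k^2\le4v_k+2\kappa/T .
\]
As $\kappa\ge8$, both $v_k$ and $\E y_k^2$ are at most $C/T$. Put $\bar Y=\E Y(\underline X)\le Cn/\sqrt T$ and $Y'=(Y-\bar Y)^+$.

Start the network from $X(0)=\underline X(0)$. Since $\mu_k\le r_k$, the processes can be coupled so that $X(t)\ge\underline X(t)$. By independence of the $\underline X_k$, at all times
\begin{equation}\label{var}
\E U^2\le Cn/T,\qquad\E (Y')^2\le Cn/T .
\end{equation}

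The factor $\beta$ increases with $x$, so $\mu_k$ decreases in every $x_j$ with $j\ne k$. Thus $X$ is a monotone chain. Harris' theorem \cite{harris} states that a monotone chain on a finite ordered set, which jumps only between comparable states, preserves the property that increasing functions are nonnegatively correlated. Product laws have this property. Apply the theorem with the queues capped at a level that tends to infinity. For every increasing $f\ge0$ of polynomial growth, we obtain at all times
\begin{equation}\label{fkg}
\E[f(X)U^2]\le\E f(X)\,\E U^2\le(Cn\eps/A)\,\E f(X).
\end{equation}

\emph{Step 2: drift of a modified workload.}
Let $z_k(i)=\omega_k(r_k(i)/\lambda_k)^q$ and
\[
\cL(x)=\sum_k\sum_{i=1}^{x_k}z_k(i).
\]
We have $z_k\le3B$, and $z_k(i)\ge4^{-q}/B$ for $i\ge\kappa$. So $c|x|-Cn\le\cL\le C|x|$. Define
\[
\tau_k=\mu_k/\lambda_k-1\in[-1,1/q],\qquad\tilde\tau_k=\max(\tau_k,-1/q),\qquad\cD=\sum_k\tilde\tau_k^2 .
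\]
Since $r=\beta\mu$,
\[
\cA\cL=-\beta^qS+\sum_k\lambda_k[z_k(x_k+1)-z_k(x_k)],\qquad S=\sum_k\omega_k\lambda_k(1+\tau_k)^q\tau_k .
\]
By (\ref{alt}), $y_k^2\le q^2\tilde\tau_k^2+2\kappa/T$. With (\ref{inc}), the sum of increments is therefore at most
\[
3qB^2(3n/T+q^2\cD/\kappa)\le n\eps/4+\cD .
\]

We claim that $(1+\tau)^q\tau\ge\tilde\tau+\frac q2\tilde\tau^2$. For $\tau\ge0$ this follows from Bernoulli's inequality. For $\tau=-u$ with $0\le u\le1/q$, it follows from $(1-u)^q\le1-qu/2$. For $u\ge1/q$ it holds because $u(1-u)^q$ decreases there. Consequently
\[
S\ge\sum_k\omega_k\lambda_k\tilde\tau_k+4B^3\cD .
\]

Suppose that $\beta>1$, and let $\delta_k=\lambda_k\tilde\tau_k-\eps\theta_k$. Then $\mu\le\theta+\delta$ and $\|\delta\|_\infty<1/B$. If $\omega\cdot\delta<-B\|\delta\|^2$, then by (R2) a neighborhood of $\theta+\delta$ lies in $\cR$, which contradicts the minimality of $\beta$. Hence
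\[
\sum_k\omega_k\lambda_k\tilde\tau_k-n\eps=\omega\cdot\delta\ge-B\|\delta\|^2\ge-2B^3(\cD+n\eps^2),
\]
and $S\ge n\eps/2+2\cD$. If instead $\beta=1$, then $S\ge\omega\cdot(r-\lambda)+2\cD$.

Let $\cS$ be the set of states with $\beta=1$ and $\omega\cdot(r-\lambda)<n\eps/2$. We have shown that
\begin{equation}\label{drift}
\cA\cL\le-n\eps/4-\cD+(n\eps/2+U)\mathbf 1_{\cS}.
\end{equation}

\emph{Step 3: the states in $\cS$.}
The inequality defining $\cS$ gives $\sum_k\min(x_k,x_0)\le CT(n\eps+n\Delta+Y)$ on $\cS$. For a suitable level $\ell=CT(n\eps+n\Delta+\bar Y)$, it follows that
\[
(\cL-\ell)^+\le CZ+CTY'\quad\text{on }\cS .
\]
If $x_k>x_0$, then $y_k\le1/(4q)$. On $\cS$ such a location has
\[
\tau_k\ge(1-\Delta)\Big(1+\frac3{4q}\Big)-1\ge\frac1{2q}.
\]
So if $Z>0$ on $\cS$, then $\cD\ge1/(4q^2)$ and $U-\cD\le q^2U^2$. Now (\ref{square}) and (\ref{drift}) give
\begin{equation}\label{d1}
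\cA\tfrac12((\cL-\ell)^+)^2\le-\frac{n\eps}4(\cL-\ell)+CZ(n\eps\mathbf 1_{\cS}+U^2)+CTY'(n\eps+U)+Cn .
\end{equation}

In every state $\beta\le1+1/q$, because $r\le(1+1/q)\theta$. Hence $x_k>x_0$ always implies $\tau_k\ge-\Delta-y_k$. Using $x_ky_k\le\kappa$ and the better bound on $\cS$, we get from (\ref{square})
\begin{equation}\label{d2}
\cA\sum_k((x_k-x_0)^+)^2\le C\Delta Z-cZ\mathbf 1_{\cS}+Cn .
\end{equation}
Consider the Lyapunov function
\[
\Phi=\tfrac12((\cL-\ell)^+)^2+C_1n\eps\sum_k((x_k-x_0)^+)^2 .
\]
Choose $C_1=C_1(B)$ so that the term in $Z\mathbf 1_{\cS}$ from (\ref{d2}) cancels that of (\ref{d1}). Use $\cL\ge c|x|-Cn$ and $Z\le|x|$, and fix $\Delta_0$ small enough. Then
\begin{equation}\label{d3}
\cA\Phi\le-|x|(c\,n\eps-CU^2)+C\Xi,\qquad\Xi=n+n\eps(n+\ell)+TY'(n\eps+U).
\end{equation}

\emph{Step 4: moments.}
By (\ref{fkg}), we can fix $A$ so large that the first term of (\ref{d3}) has mean at most $-\frac c2n\eps\E|X|$. By (\ref{var}), $\E\Xi\le Cn+Cn\eps(n+\ell+\sqrt{nT})$. Since now $T\le C/\eps$, Dynkin's formula bounds the long-run time average of $\E|X|$ by
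\[
C\big(1/\eps+n+\ell+\sqrt{nT}\big)\le C\big(1/\eps+n/\sqrt\eps+n\Delta/\eps\big).
\]

For the second moment, note that $1+\Phi$ is within a factor $K$ of $(1+|x|)^2$, that its increments are at most $K(1+|x|)$, and that $\Xi\le K$. Taylor's formula gives
\[
\cA(1+\Phi)^{3/2}\le\tfrac32(1+\Phi)^{1/2}\cA\Phi+K(1+|x|).
\]
Apply (\ref{d3}), and (\ref{fkg}) with the increasing function $f=(1+\Phi)^{1/2}|x|$. The right side then has mean at most $-\E|X|^2/K+K$. This bounds the time average of $\E|X|^2$.

By monotonicity, the chain started empty lies below the chain just studied and is stochastically increasing in $t$. So both bounds hold for it at every time.
\end{proof}

\begin{theorem}\label{th:main}
For every $B\ge1$ there are $c,C>0$ with the following property. Consider a network with $n\ge2$ locations and a set $\Theta$ of $B$-regular profiles with $V(\Theta)\ge B^{-n}$. For all $m\ge1$ and $0<\eps\le1/2$,
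\[
c\Big(\frac1\eps+\frac n{\sqrt\eps}+\frac n{m^{1/n}\eps}\Big)\le\inf\ \sup_{\theta\in\Theta}N(\theta,\eps)\le C\Big(\frac1\eps+\frac n{\sqrt\eps}+\frac n{m^{1/n}\eps}\Big),
\]
where the infimum is over the policies with $m$ states. The upper bound is attained by a finite-state controller that depends on $\eps$ but not on $\theta$, and that is stable for every $\lambda$ in the interior of $\cR$.
\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{th:low} with $v=1/(2B)$.

For the upper bound, let $\Delta=C_0m^{-1/n}$. If $\Delta>\Delta_0$ or $\eps>\Delta_0$, then (\ref{law}) is at least $cn/\eps$, and Proposition~\ref{pr:log} suffices. Otherwise use Algorithm~\ref{alg:two}, which has at most $m$ states.

At the end of its Step 1, $X$ is multinomial with mean $Q\theta/|\theta|$. By Hoeffding's inequality, $\theta$ itself passes the test of that step, except with probability at most $2ne^{-2\sqrt Q}$. When it passes, the ratios $\theta_k'/\theta_k$ agree with each other up to a factor $1+KQ^{-1/4}$. By (R1) at $\theta$, the smallest ratio is at most one. By (R1) at $\theta'$, the largest is at least one. For large $Q$ all ratios are therefore within $\Delta/4$ of one, and $\hat\lambda$ is valid.

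The cycles are independent and identically distributed, with mean length at least $Q^3$. We bound the expected integral of $|X|$ over a cycle, using Proposition~\ref{pr:log} for Steps 2 and 4. Steps 1 and 2 contribute at most $KQ^2$. If $\hat\lambda$ is valid, Steps 3 and 4 contribute at most $Q^3\bar N+K$, where $\bar N$ is the first bound of Proposition~\ref{pr:run}. If it is not, bounding $|X|$ by the number of arrivals during Step 3 shows that they contribute at most $KQ^6$. By the renewal reward theorem,
\[
N\le\bar N+K/Q+KQ^3e^{-2\sqrt Q}.
\]
For large $Q$ this is at most $2\bar N$, uniformly in $\theta$. For any $\lambda$ in the interior of $\cR$, the same crude estimates give cycles of finite mean length and cost, and hence stability.
\end{proof}

\section{Massive MIMO Examples}

We give two families for which $B$ does not depend on $n$.

\emph{(a) One cell of any network.} Let the $n$ locations lie in one cell with budget $P$, use distinct pilots and have no peak limits. Let the other BSs transmit at fixed powers. Then $\gamma_k=G_kp_k/(\nu_k+g_k|p|)$, where $\nu_k$ collects noise, external interference and pilot contamination. Dividing by $\nu_k$ puts this in the form (\ref{sinr}). Scaling all powers up increases every SINR, so
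\[
\cR=\Big\{\mu\ge0:\sum_kc_k(e^{\mu_k}-1)\le1\Big\},\qquad c_k=\frac{\nu_k+g_kP}{G_kP}.
\]
Assume that $1/D\le nc_k\le D$ for all $k$. This corresponds to $M$ proportional to $n$, with bounded gains and external interference.

\emph{(b) Several cells under joint control.} With $s_k=G_kp_k$, write (\ref{sinr}) as $\gamma_k=s_k/(1+(Fs)_k)$, and write the budgets as $\sum_{k:l_k=l}c_ks_k\le1$. Impose the peak limits $s_k\le D$, and assume the following.
\begin{itemize}
\item All $c_k$ are at most $D/n$.
\item The row and column sums of $F$ are at most $\eta$, and its entries are at least $\eta'/n>0$.
\item Some $s^0\in[1/D,D/2]^n$ exhausts the budget of BS 1 and uses at most half of every other budget.
\end{itemize}
For example, take $L\ge2$ cells with $n/L$ locations each and every pilot used once per cell. Let the direct gains be 1 and the cross gains $g<1$, so that $G_k=G$ and $G_{k,j}=g^2G$. Let $P_l=n/(LG)$. The assumptions hold with $D=L$, $\eta=n/G+(L-1)g^2$ and $\eta'=gn/G$, taking $s^0_k=1$ in cell 1 and $s^0_k=1/2$ elsewhere.

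\begin{proposition}
In case (a), there is a set $\Theta$ of $B$-regular profiles with $V(\Theta)\ge B^{-n}$, where $B=B(D)$. The same holds in case (b), with $B=B(D,\eta')$, provided that $\eta$ is below a positive threshold depending only on $D$.
\end{proposition}

\begin{proof}
In this proof, constants depend only on $D$ unless stated otherwise.

In case (a), let $\Pi(\mu)=\sum_kc_k(e^{\mu_k}-1)$, and let $\theta^0$ be the point with equal coordinates and $\Pi=1$.

In case (b), assume $\eta D\le1/2$. The cube $[0,\log(1+D)]^n$ contains $\cR$. For $\mu$ in this cube, let $\Gamma^\mu=\mathrm{diag}(e^{\mu_k}-1)$. The least vector $s^\mu$ that achieves $\mu$ solves $s^\mu=\Gamma^\mu I^\mu$, where $I^\mu=\mathbf 1+Fs^\mu$ has entries in $[1,2]$. Moreover, $\mu\in\cR$ exactly when $s^\mu$ is feasible. For two points of the cube,
\begin{equation}\label{diff}
s^\mu-s^\theta=\Gamma^\theta F(s^\mu-s^\theta)+u,\qquad u_k=(e^{\mu_k}-e^{\theta_k})I_k^\mu .
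\end{equation}
In particular $\|s^\mu-s^\theta\|_\infty\le C\|\mu-\theta\|_\infty$. Let $c'_k=c_k\mathbf 1_{\{l_k=1\}}$ and $\Pi(\mu)=c'\cdot s^\mu$, and let $\theta^0$ be the rate vector of $s^0$.

In both cases there is a constant $a>0$ such that, on the ball $\|\mu-\theta^0\|_\infty\le2a$, all coordinates lie between positive constants and $\cR$ coincides with $\{\Pi\le1\}$. Take
\[
\Theta=\{\theta:\Pi(\theta)=1,\ \|\theta-\theta^0\|_\infty\le a\}.
\]
Since $\Pi$ is continuous and increasing, the cone over $\Theta$ contains the box $(1-a')\theta^0\le\mu\le\theta^0$ for a constant $a'>0$. So $V(\Theta)\ge c^n$.

It remains to prove regularity. Let $\theta\in\Theta$ and $\mu=\theta+\delta$. It is enough to find weights $w_k$ of order $1/n$ such that
\begin{equation}\label{taylor}
c\sum_kw_k\delta_k^2\le\Pi(\mu)-1-w\cdot\delta\le C\sum_kw_k\delta_k^2,
\end{equation}
with the left inequality on all of $\cR$ and the right one for $\|\delta\|_\infty\le a$. Then (R1) and (R2) hold with $\omega=nw/(w\cdot\theta)$. In case (a), (\ref{taylor}) is Taylor's formula with $w_k=c_ke^{\theta_k}$.

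In case (b), let $z$ solve $z=c'+F^{\mathsf T}\Gamma^\theta z$. The bound on the column sums gives $z_k\le2D/n$. Since $|c'|\ge1/D$, the bound on the entries gives $z_k\ge c\eta'/n$. Put $\|v\|_z^2=\sum_kz_kv_k^2$. We have $F^{\mathsf T}z\le Cz$, so the Cauchy--Schwarz inequality gives
\[
\|Fv\|_z^2\le\eta\sum_j(F^{\mathsf T}z)_jv_j^2\le C\eta\|v\|_z^2 .
\]
For small $\eta$, (\ref{diff}) then yields $\|F(s^\mu-s^\theta)\|_z\le C\sqrt\eta\,\|\delta\|_z$. It also yields
\[
\Pi(\mu)-1=z\cdot u=\sum_kz_kI_k^\theta(e^{\mu_k}-e^{\theta_k})+\sum_kz_k(e^{\mu_k}-e^{\theta_k})\big(F(s^\mu-s^\theta)\big)_k .
\]
Let $w_k=z_kI_k^\theta e^{\theta_k}$. The first sum exceeds $w\cdot\delta$ by an amount between $\frac12\|\delta\|_z^2$ and $C\|\delta\|_z^2$. The second is at most $C\sqrt\eta\,\|\delta\|_z^2$ in absolute value. This proves (\ref{taylor}) for small $\eta$.
\end{proof}

\section{Conclusion}

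On a curved rate region, a controller that does not know the traffic must store it, either in its own memory or in the queues. Theorem~\ref{th:main} gives the rate of exchange between the two up to constants, and Theorem~\ref{th:ht} shows that no finite memory removes the cost entirely. The results concern long-run averages; the learning cycle of Algorithm~\ref{alg:two} is long, and we make no claim about transients. The lower bound needs curvature in every direction. It does not cover profiles that require time sharing between strongly interfering cells.

\appendix
\section*{The pooling bound is attained when the profile is known}

Fix a $B$-regular profile $\theta$, labeled so that $\omega_n=\omega^*$. Here $K$ depends only on $n$ and $B$. Let $\alpha\in(0,1)$, $\kappa=4B^2/\alpha$ and $\zeta=\eps^{2/3}$. Define $y(i)$ as in Section IV with this $\kappa$, and let $y$ be the vector with entries $y_k=y(x_k)$. Let $j$ be a location with the most users. Put
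\[
\ell=\frac\alpha4\|y\|^2+\eps^{7/6},\qquad d=-\alpha y+\zeta(\mathbf 1-ne_n)+(\alpha|y|-\ell)e_j .
\]
Serve each nonempty location at rate $\theta_k+d_k/\omega_k$. We have $\sum_kd_k=-\ell$ and $\|d\|\le K(\alpha\|y\|+\zeta)$. By (R2), we can fix $\alpha=\alpha(n,B)$ so that these rates are feasible for all small $\eps$.

Let $\cL=\sum_k\omega_k\sum_{i=1}^{x_k}(1-y(i))$. The weight $1-y_k$ vanishes at empty locations, so
\[
\cA\cL\le-\sum_k(1-y_k)(\eps\omega_k\theta_k+d_k)+B^2\|y\|^2/\kappa .
\]
Since $y\cdot d\le-\alpha\|y\|^2+(\zeta+y_j)|y|$, it follows that
\[
\cA\cL\le-n\eps+\eps^{7/6}-\frac\alpha2\|y\|^2+K(\zeta+y_j)\|y\|\le-n\eps+\eps^{7/6}+K(\zeta+y_j)^2 .
\]
If $\cL\ge1/\zeta$, then $y_j\le K\zeta$, and so $\cA\cL\le-(1-o(1))n\eps$. Apply (\ref{square}) to $\cL-1/\zeta$. The time average of $\E\mu_k$ is at most $\lambda_k$, so that of $\E\cL$ is at most $(1+o(1))\sum_k\theta_k\omega_k^2/(n\eps)$. Since $\cL\ge\omega_n(1-\kappa\zeta)(x_n-1/\zeta)$, location $n$ holds at most $(1+o(1))\sigma(\theta)/\eps$ users on average.

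For $k<n$ we have $d_k\ge\zeta-\alpha y_k-\eps^{7/6}$. Hence $\cA x_k^2\le-\zeta x_k/K+K$, and location $k$ holds $O(1/\zeta)=o(1/\eps)$ users on average. Together with Lemma~\ref{lem:basic}(b), this gives $\eps N\to\sigma(\theta)$. \qed

\begin{thebibliography}{20}
\bibitem{marzetta} T. L. Marzetta, ``Noncooperative cellular wireless with unlimited numbers of base station antennas,'' \emph{IEEE Trans. Wireless Commun.}, vol. 9, 2010.
\bibitem{ahbe} M. Assaad, S. E. Hajri, T. Bonald and A. Ephremides, ``Power control in massive MIMO with dynamic user population,'' arXiv:1704.00521, 2017.
\bibitem{stolyar} A. L. Stolyar, ``MaxWeight scheduling in a generalized switch: State space collapse and workload minimization in heavy traffic,'' \emph{Ann. Appl. Probab.}, vol. 14, 2004.
\bibitem{es} A. Eryilmaz and R. Srikant, ``Asymptotically tight steady-state queue length bounds implied by drift conditions,'' \emph{Queueing Syst.}, vol. 72, 2012.
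\bibitem{yeyao} H.-Q. Ye and D. D. Yao, ``Heavy-traffic optimality of a stochastic network under utility-maximizing resource control,'' arXiv:math/0601088, 2006.
\bibitem{neelyconv} M. J. Neely, ``A converse result on convergence time for opportunistic wireless scheduling,'' arXiv:2001.01031, 2020.
\bibitem{ltx} Y. Liu, V. Y. F. Tan and Y. Xu, ``Finite-time minimax bounds and an optimal Lyapunov policy in queueing control,'' arXiv:2506.18278, 2025.
\bibitem{gtz} D. Gamarnik, J. N. Tsitsiklis and M. Zubeldia, ``A lower bound on the queueing delay in resource constrained load balancing,'' arXiv:1807.02882, 2018.
\bibitem{xz} K. Xu and Y. Zhong, ``Information and memory in dynamic resource allocation,'' arXiv:1904.08365, 2019.
\bibitem{swz} D. Shah, N. S. Walton and Y. Zhong, ``Optimal queue-size scaling in switched networks,'' \emph{Ann. Appl. Probab.}, vol. 24, 2014.
\bibitem{hn} L. Huang and M. J. Neely, ``Delay reduction via Lagrange multipliers in stochastic network optimization,'' \emph{IEEE Trans. Autom. Control}, vol. 56, 2011.
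\bibitem{hlh} L. Huang, X. Liu and X. Hao, ``The power of online learning in stochastic network optimization,'' in \emph{Proc. ACM SIGMETRICS}, 2014.
\bibitem{bg} R. A. Berry and R. G. Gallager, ``Communication over fading channels with delay constraints,'' \emph{IEEE Trans. Inf. Theory}, vol. 48, 2002.
\bibitem{neelyed} M. J. Neely, ``Optimal energy and delay tradeoffs for multiuser wireless downlinks,'' \emph{IEEE Trans. Inf. Theory}, vol. 53, 2007.
\bibitem{qv} T. Qu and S. M. Varma, ``Efficiency-reward trade-off in queues with dynamic arrivals,'' arXiv:2602.00351, 2026.
\bibitem{dv} M. D. Donsker and S. R. S. Varadhan, ``Asymptotic evaluation of certain Markov process expectations for large time, I,'' \emph{Comm. Pure Appl. Math.}, vol. 28, 1975.
\bibitem{stam} A. J. Stam, ``Some inequalities satisfied by the quantities of information of Fisher and Shannon,'' \emph{Inf. Control}, vol. 2, 1959.
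\bibitem{rissanen} J. Rissanen, ``Universal coding, information, prediction, and estimation,'' \emph{IEEE Trans. Inf. Theory}, vol. 30, 1984.
\bibitem{harris} T. E. Harris, ``A correlation inequality for Markov processes in partially ordered state spaces,'' \emph{Ann. Probab.}, vol. 5, 1977.
\bibitem{hc} M. E. Hellman and T. M. Cover, ``Learning with finite memory,'' \emph{Ann. Math. Statist.}, vol. 41, 1970.
\end{thebibliography}

\end{document}
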